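\documentclass[oneside,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\Bin}{\mathrm{Binomial}}

\begin{document}

\title{\huge A Leave-One-Out Analysis of\\ Sparse Recovery with L0 Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse signal can be decoded one coordinate at a time when the design matrix has symmetric $\alpha$-stable entries and $\alpha$ is small. The {\em gap estimator} of Li and Zhang divides each measurement by the corresponding design entry and returns the midpoint of the two closest ratios. Their main theorem bounds its error probability by a binomial tail plus a sum of implicitly defined constants.

We give a short proof of this bound. Once all the other ratios are fixed, the outer member of the closest pair must fall in one short interval, and the expected mass of that interval is bounded by a single moment. The only further input about stable laws is their classical moment formula. The printed hypotheses of the theorem contain a sign misprint and omit two conditions that the original proof uses. We restore these, and show by examples that the statement is false otherwise.

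The proof also gives a sharper, explicit bound. For $\alpha<1/2$, the whole sum of implicit constants can be replaced by $6\alpha^2/(1-2\alpha)$.
\end{abstract}

\section{Introduction}

In {\em compressed sensing}~\cite{Donoho,CRT}, one observes $\mathbf{y}=\mathbf{xS}\in\mathbb{R}^{1\times M}$ and wants to reconstruct a signal $\mathbf{x}\in\mathbb{R}^{1\times N}$ that has only $K$ nonzero entries. Li and Zhang~\cite{LZ} draw the entries $s_{ij}$ of $\mathbf{S}$ independently from a symmetric $\alpha$-stable law with $\alpha$ near zero, and call the measurements {\em L0 projections}. This paper gives a simpler proof of their main result, the error bound for the gap estimator~\cite[Theorem~4]{LZ}. Their three other theorems, which concern the minimum estimator, follow along the way.

\subsection{Stable Projections and Minimum Gaps}

Stable projections were used earlier to estimate norms of data streams~\cite{Indyk,Li}. Work following~\cite{LZ} changed the design, to skewed stable entries for nonnegative signals~\cite{LZZ1,LZZ2} and to very sparse Gaussian entries, for which ties take the place of small gaps~\cite{LZ2}. We know of no other proof of the gap bound than the one in~\cite{LZ}.

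The position of the closest pair in an i.i.d.\ sample has also been studied for its own sake. Its limit law for square-integrable densities comes from~\cite{KMT}, and~\cite{Bay} expresses its exact law through iterated integrals. The density that arises here has a pole of order $1-\alpha$, so it is not square integrable when $\alpha\le 1/2$.

\subsection{Review of $\alpha$-Stable Distribution}

Throughout, $0<\alpha<1$ and $\gamma=1/\alpha-1$. We write $S\sim S(\alpha,1)$ when $S$ has characteristic function $e^{-|t|^\alpha}$. For independent copies $S_l$, the sum $\sum_l c_lS_l$ has the law of $(\sum_l|c_l|^\alpha)^{1/\alpha}S$. We will use the classical moment formula (\cite{Zol}; see~\cite[Proposition~1]{Li} for this form)
\begin{align}\label{eqn_moment}
E|S|^s=\frac{2}{\pi}\,\Gamma\left(1-\frac{s}{\alpha}\right)\Gamma(s)\sin\frac{\pi s}{2},\qquad -1<s<\alpha,\quad s\ne0.
\end{align}

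\subsection{The Estimators and the Error Bound}

Fix a coordinate $i$, let $M\ge2$, and put
\begin{align}\notag
z_{i,j}=\frac{y_j}{s_{ij}},\qquad D_j=z_{i,j}-x_i,\qquad
\theta^\alpha=\sum_{l}|x_l|^\alpha,\qquad \theta_i^\alpha=\sum_{l\ne i}|x_l|^\alpha.
\end{align}
The errors $D_1,\dots,D_M$ are i.i.d.\ and symmetric. Each has the law of $\theta_iS_2/S_1$, with $S_1,S_2\sim S(\alpha,1)$ independent. The \textbf{absolute minimum estimator} $\hat x_{i,min}$ is the ratio $z_{i,j}$ of least absolute value. The \textbf{gap estimator} $\hat x_{i,gap}$ is the midpoint of the two ratios closest to each other. Both are exact if $\theta_i=0$, so we assume $\theta_i>0$. Then $D_j$ has a density, and ties have probability zero.

Theorem~4 of~\cite{LZ} is the bound
\begin{align}\label{eqn_LZ}
&\PR\left(|\hat x_{i,gap}-x_i|>\epsilon\right)\le\PR\left(\Bin(M,q)<k_0\right)+\sum_{k=k_0}^{M-2}\left(1+\frac1{2k}\right)\eta_{k,\gamma,2},\\\label{eqn_eta}
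&\eta_{k,\gamma,2}=\min\left\{u\in(0,1):\ 2\left(1-\left(\frac{u}{2k}\right)^{1/k}\right)^\gamma+\left(1-\frac{u}{2k}\right)^\gamma\le1\right\},
\end{align}
where $q=a_0k_0/M$ and the right side of (\ref{eqn_LZ}) is minimized over the admissible $a_0>1$ and integers $k_0$. (We set $\min\emptyset=\infty$.) We prove (\ref{eqn_LZ}), with these constants, whenever
\begin{align}\label{eqn_hyp}
\theta\left(\frac{q}{1-q}\right)^\gamma\le\epsilon,\qquad k_0\ge2,\qquad 0<q\le\frac13 .
\end{align}

The statement printed in~\cite{LZ} has $1+q$ in place of $1-q$, and it does not list the last two conditions. \textbf{Read literally, it is false}, and Lemma~\ref{lem_examples} gives a counterexample on each of the three points. The conditions (\ref{eqn_hyp}) include every case to which the original proof applies. That proof works with $q/(1-q)$. Its gap lemma requires $k\ge2$. It also applies, at $t=q/(1-q)$, a lower bound stated for $t\le1/3$, which requires $q\le1/4$.

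\section{Intuition}

\subsection{Why Leave One Observation Out?}

Call the member of the closest pair that is nearer to $x_i$ {\em inner}, and the other one {\em outer}. Remove the outer member. The two remaining ratios nearest to $x_i$ give an upper bound on the minimum gap. Hence, once the rank of the inner member is specified, the removed ratio must lie in one short interval determined by the others. Choosing which ratio to remove costs a factor $M$. This factor cancels against the mean of a uniform order statistic.

\subsection{Why Use the Power $\alpha$?}

The analysis in~\cite{LZ} studies $|S_2/S_1|^{\alpha/(1-\alpha)}$, the power suggested by the Chambers--Mallows--Stuck sampling formula. The moments (\ref{eqn_moment}) show that $|S_2/S_1|^\alpha$ is already a ratio of two exponentials times an independent factor. With this better exponent, each ratio falls within $\epsilon/2$ of $x_i$ with probability at least $q$. The spare $\epsilon/2$ pays for the distance from the inner member to the midpoint, so only the inner member has to be located.

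\section{The Baseline: The Original Proof}

We keep several ideas from~\cite{LZ}: comparing the minimum gap with the gap between the two central observations, separating the ranks at $k_0$, and passing to uniform order statistics through a monotonicity property of exponential mixtures.

In~\cite{LZ}, the lower bound on the distribution function comes from a truncated Jensen argument (Appendix~A there). The gap event is turned into an inequality among three order statistics and split in two. Two Beta tails are then computed and two thresholds are balanced (Appendix~C there). A further lemma is used to evaluate the resulting constants numerically.

Here, the first step is a factorization followed by one algebraic identity. The second is one conditional probability, whose bound has an explicit mean. The constants (\ref{eqn_eta}) enter only at the end, when we check that they dominate ours. The new argument also repairs an off-by-one step. The original one needs $k_0+1$ observations near $x_i$, so as written it yields $\PR(\Bin(M,q)\le k_0)$. Ours needs $k_0$, and yields the smaller term claimed in (\ref{eqn_LZ}).

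Our tools are standard. These are exchangeability and the identification of a ratio of stable variables by its moments; see~\cite[Sec.~3.2]{Pitman} for the latter in the one-sided case.

\section{Analysis of the Estimators}

The proof of (\ref{eqn_LZ}) consists of Lemma~\ref{lem_H}, Lemma~\ref{lem_gap} and Theorem~\ref{thm_gap}.

\subsection{Probability Bounds}

Define
\begin{align}\notag
H(t)=\PR\left(|S_2/S_1|^\alpha\le t\right),\qquad G(r)=\PR\left(|D_j|\le r\right)=H\left((r/\theta_i)^\alpha\right).
\end{align}

\begin{lemma}\label{lem_H}
There is a symmetric random variable $L$, with $Ee^{sL}=\frac{\tan(\pi s/2)}{\pi s/2}$ for $0<|s|<1$, such that
\begin{align}\label{eqn_H}
H(t)=E\,\frac{t}{t+Q},\qquad Q=e^{\alpha L}.
\end{align}
Consequently, $G(r)/r^\alpha$ is nonincreasing in $r>0$, and $H(t)\ge t/(1+t)$ for $0\le t\le1$.
\end{lemma}

\noindent\textbf{Proof:}\ The partial fraction expansion of the tangent reads
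\begin{align}\notag
\frac{\tan(\pi s/2)}{\pi s/2}=\sum_{n=1,3,5,\dots}\frac{8}{\pi^2n^2}\cdot\frac1{1-s^2/n^2}.
\end{align}
So we let $L$ be the mixture of the Laplace densities $\frac n2e^{-n|x|}$, $n$ odd, with weights $8/(\pi^2n^2)$, which sum to one. Take $w_1,w_2\sim exp(1)$, with $w_1,w_2,L$ independent. By (\ref{eqn_moment}) and $\Gamma(s)\Gamma(-s)=-\pi/(s\sin\pi s)$, for $0<|s|<\alpha$,
\begin{align}\notag
E|S_2/S_1|^s=\Gamma\left(1+\frac s\alpha\right)\Gamma\left(1-\frac s\alpha\right)\frac{\tan(\pi s/2)}{\pi s/2}=E\left(Qw_1/w_2\right)^{s/\alpha}.
\end{align}
The logarithms of $|S_2/S_1|^\alpha$ and $Qw_1/w_2$ thus have the same moment generating function near zero, and hence the same law. Since $\PR(w_1/w_2\le t)=t/(1+t)$, we obtain (\ref{eqn_H}). In particular $H(t)/t$ is nonincreasing, and so is $G(r)/r^\alpha$. Finally, $1/Q$ has the law of $Q$, and $Q+1/Q\ge2$. For $t\le1$ this gives
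\begin{align}\notag
2H(t)=E\left(\frac t{t+Q}+\frac t{t+1/Q}\right)=1-E\,\frac{1-t^2}{1+t(Q+1/Q)+t^2}\ge1-\frac{1-t}{1+t}=\frac{2t}{1+t}.
\end{align}
\hfill$\square$

\subsection{Analysis of the Absolute Minimum Estimator}

The next statement contains Theorems~1--3 of~\cite{LZ}. It is not used for the gap estimator.

\begin{theorem}\label{thm_min}
(i) Let $\psi=(\epsilon/\theta)^{\alpha/(1-\alpha)}\le1$. If $x_i=0$, then $\PR(|\hat x_{i,min}|>\epsilon)\le(1+\psi)^{-M}$. Hence the expected number of false positives is at most $\delta$ once $M\ge\log((N-K)/\delta)/\log(1+\psi)$.

(ii) Let $|x_i|>\epsilon$ and $r_\pm=(|x_i|\pm\epsilon)/\theta_i$. If $\alpha\le1/2$ and $r_+\le1$, then
\begin{align}\notag
\PR\left(|\hat x_{i,min}|\le\epsilon\right)\le1-\left[1-\frac34\,r_+^{\alpha/(1+\alpha)}\left(1-(r_-/r_+)^{\alpha/(1-\alpha)}\right)\right]^M.
\end{align}
\end{theorem}

\noindent\textbf{Proof:}\ (i) The probability is $(1-G(\epsilon))^M$, and $G(\epsilon)=H(\psi^{1-\alpha})\ge H(\psi)\ge\psi/(1+\psi)$.

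(ii) By Lemma~\ref{lem_H}, $H'\le E(1/Q)=\frac{\tan(\pi\alpha/2)}{\pi\alpha/2}\le\frac4\pi<\frac32$. As $D_j$ is symmetric,
\begin{align}\notag
\PR\left(|z_{i,j}|\le\epsilon\right)=\frac12\left[H(r_+^\alpha)-H(r_-^\alpha)\right]\le\frac34\,r_+^\alpha\left(1-(r_-/r_+)^\alpha\right).
\end{align}
Changing the two exponents to those in the statement only increases the right side, and the $M$ ratios are independent.\hfill$\square$

\subsection{Analysis of the Gap Estimator}

\subsubsection{The Gap Probability Bound}

Let $\kappa$ be the number of ratios that are nearer to $x_i$ than both members of the closest pair. Thus $0\le\kappa\le M-2$, and the inner member has the $(\kappa+1)$-th smallest value of $|D_j|$.

\begin{lemma}\label{lem_gap}
Let $W_k$ be the second smallest of $k$ independent $unif(0,1)$ variables. For $2\le k\le M-2$,
\begin{align}
\PR(\kappa=k)\le\beta_k,\qquad\text{where }\ \beta_k=(k+1)\,\alpha\,E\,W_k^{1/\alpha}.
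\end{align}
\end{lemma}

\noindent\textbf{Proof:}\ Let $A$ be the event that $\kappa=k$ and the outer member has index $M$. By exchangeability, $\PR(\kappa=k)=M\,\PR(A)$. Sort $|D_1|,\dots,|D_{M-1}|$ as $R_1<\dots<R_{M-1}$, and put $U_j=G(R_j)$.

On $A$, the error of the inner member has absolute value $R_{k+1}$, and the minimum gap is at most $2R_2<2R_{k+1}$. So $D_M$ has the same sign as that error, and $R_{k+1}<|D_M|\le R_{k+1}+2R_2$. This confines $D_M$ to an interval determined by $D_1,\dots,D_{M-1}$. Therefore
\begin{align}\notag
\PR\left(A\mid D_1,\dots,D_{M-1}\right)&\le\frac{G(R_{k+1}+2R_2)-G(R_{k+1})}{2}
\le\frac{U_{k+1}}2\left[\left(1+\frac{2R_2}{R_{k+1}}\right)^\alpha-1\right]\\\notag
&\le\alpha\,U_{k+1}\frac{R_2}{R_{k+1}}
\le\alpha\,U_{k+1}\left(\frac{U_2}{U_{k+1}}\right)^{1/\alpha}.
\end{align}
The second and fourth inequalities hold because $G(r)/r^\alpha$ is nonincreasing, and the third is $(1+x)^\alpha\le1+\alpha x$. The $U_j$ are the order statistics of $M-1$ independent uniform variables. Hence $EU_{k+1}=(k+1)/M$, and given $U_{k+1}$, the ratio $U_2/U_{k+1}$ has the law of $W_k$. Taking expectations gives $\PR(A)\le\beta_k/M$.\hfill$\square$

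\subsubsection{Reconstruction Error Probability}

\begin{theorem}\label{thm_gap}
For every $\epsilon>0$ and every integer $k_0\ge2$, with $p=G(\epsilon/2)$,
\begin{align}\label{eqn_new}
\PR\left(|\hat x_{i,gap}-x_i|>\epsilon\right)\le\PR\left(\Bin(M,p)<k_0\right)+\sum_{k=k_0}^{M-2}\beta_k.
\end{align}
Under (\ref{eqn_hyp}), each term on the right is at most the corresponding term of (\ref{eqn_LZ}). Hence (\ref{eqn_LZ}) holds for every pair $(a_0,k_0)$ satisfying (\ref{eqn_hyp}), and so for the minimum over such pairs.
\end{theorem}

\noindent\textbf{Proof:}\ Suppose that at least $k_0$ ratios lie within $\epsilon/2$ of $x_i$ and that $\kappa<k_0$. Then the inner member is one of these ratios. The minimum gap is at most $\epsilon$, because $k_0\ge2$. So the midpoint is within $\epsilon/2+\epsilon/2$ of $x_i$. Together with Lemma~\ref{lem_gap}, this proves (\ref{eqn_new}).

To compare the binomial terms, let $t=q/(1-q)\le1/2$. By (\ref{eqn_hyp}), $\theta_it^{1/\alpha}\le t\,\theta t^\gamma\le\epsilon/2$. Lemma~\ref{lem_H} now gives $p\ge H(t)\ge t/(1+t)=q$.

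To compare the sums, take any $u$ in the set (\ref{eqn_eta}), and write $v=u/(2k)$ and $b=1-v^{1/k}$. Since $\gamma<1/\alpha$, the constraint on $u$ and Bernoulli's inequality give $2b^{1/\alpha}\le1-(1-v)^{1/\alpha}\le v/\alpha$. Also $\PR(W_k>s)\le k(1-s)^{k-1}$, because some $k-1$ of the $k$ uniform variables must exceed $s$. Thus
\begin{align}\notag
\frac{\beta_k}{k+1}=\int_0^1s^\gamma\,\PR(W_k>s)\,ds\le\int_0^bs^\gamma ds+\int_b^1k(1-s)^{k-1}ds=\alpha b^{1/\alpha}+v\le\frac32v.
\end{align}
It follows that $\beta_k\le\frac32(k+1)v\le(2k+1)v=\left(1+\frac1{2k}\right)u$.\hfill$\square$

\subsubsection{Connection to the ``Idealized'' Algorithm}

The ``idealized'' algorithm of~\cite{LZ} succeeds as soon as two ratios fall very near $x_i$. The next result bounds the price of using the gap estimator in its place.

\begin{theorem}\label{thm_closed}
If $\alpha<1/2$, the sum in (\ref{eqn_new}) is at most $(k_0+1)!\,\alpha^{k_0}/(1-2\alpha)$. In particular, for all $M\ge2$ and $\epsilon>0$,
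\begin{align}\label{eqn_closed}
\PR\left(|\hat x_{i,gap}-x_i|>\epsilon\right)\le(1-p)^M+Mp(1-p)^{M-1}+\frac{6\alpha^2}{1-2\alpha}.
\end{align}
\end{theorem}

\noindent\textbf{Proof:}\ Since $W_k\sim Beta(2,k-1)$, we have $\beta_k=(k+1)!\,\alpha^k/\prod_{j=2}^k(1+j\alpha)$. Hence
\begin{align}\notag
(1-2\alpha)\beta_k=(1+k\alpha)\beta_k-(1+(k+1)\alpha)\beta_{k+1}.
\end{align}
Summing from $k_0$, the right side telescopes to at most $(1+k_0\alpha)\beta_{k_0}\le(k_0+1)!\,\alpha^{k_0}$.\hfill$\square$\\

For example, take $M=5/q$ under (\ref{eqn_hyp}), and replace $p$ by its lower bound $q$. As $q\to0$, the binomial term tends to $6e^{-5}$. For $\alpha=0.01$, $0.03$ and $0.05$, the bound (\ref{eqn_closed}) is then about $0.041$, $0.046$ and $0.057$. The values of (\ref{eqn_LZ}) reported in~\cite{LZ} for $Mq=5$ are $0.046$, $0.084$ and $0.163$.

\subsubsection{The Role of the Hypotheses}

\begin{lemma}\label{lem_examples}
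Inequality (\ref{eqn_LZ}) can fail after any one of the following changes to (\ref{eqn_hyp}): (a) replacing $1-q$ by $1+q$; (b) allowing $k_0=1$; (c) allowing all $q<1$.
\end{lemma}

\noindent\textbf{Proof:}\ See Appendix~\ref{app_examples}.\hfill$\square$\\

We do not claim that $1/3$ is the best possible upper limit for $q$. The bounds (\ref{eqn_new}) and (\ref{eqn_closed}) need no such limit.

\section{Conclusion}

The error bound for the gap estimator follows from a factorization of $|S_2/S_1|^\alpha$ and one leave-one-out computation. The latter uses only that the errors are i.i.d.\ with a symmetric density and that $G(r)/r^\alpha$ is nonincreasing. It gives explicit constants, and shows that the gap estimator fails with probability at most $O(\alpha^2)$ more than the chance of having fewer than two ratios within $\epsilon/2$ of $x_i$, uniformly in $M$ and in the signal.

\appendix

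\section{Proof of Lemma~\ref{lem_examples}}\label{app_examples}

Suppose that one error lies in $[-\epsilon,\epsilon]$ and all the others lie outside $[-3\epsilon,3\epsilon]$. Two errors adjacent in sorted order then either include the small one or have the same sign. In both cases their midpoint lies outside $[-\epsilon,\epsilon]$. Hence
\begin{align}\label{eqn_lower}
\PR\left(|\hat x_{i,gap}-x_i|>\epsilon\right)\ge M\,G(\epsilon)\left(1-G(3\epsilon)\right)^{M-1}.
\end{align}
In all three examples, $\mathbf{x}=(1,1,1,1,0)$ and $i=5$, so that $\theta_i=\theta=4^{1/\alpha}$.

For (a) and (b), take $M=20$ and $\epsilon=1$, and let $\alpha\to0$. By (\ref{eqn_H}) and bounded convergence, $G(1)$ and $G(3)$ tend to $1/5$. So the right side of (\ref{eqn_lower}) tends to $4(4/5)^{19}>0.057$. Each $\eta_{k,\gamma,2}$ tends to zero, since any fixed $u$ satisfies the constraint in (\ref{eqn_eta}) for large $\gamma$. Moreover, $\theta(1/5)^\gamma=5(4/5)^{1/\alpha}\le\epsilon$ for small $\alpha$.

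\medskip\noindent\textbf{(a)} Take $k_0=2$ and $a_0=5/2$, so that $q=1/4$ and $q/(1+q)=1/5$. The right side of (\ref{eqn_LZ}) tends to $\PR(\Bin(20,1/4)<2)<0.025$.

\medskip\noindent\textbf{(b)} Take $k_0=1$ and $a_0=10/3$, so that $q=1/6$ and $q/(1-q)=1/5$. The right side of (\ref{eqn_LZ}) tends to $(5/6)^{20}<0.027$.

\medskip\noindent\textbf{(c)} Fix $\alpha$. Take $M=3$, $k_0=2$, $q=t/(1+t)$ and $\epsilon=\theta t^\gamma$, and let $t\to\infty$, so that $a_0=3q/2>1$. The sum in (\ref{eqn_LZ}) is empty, and the binomial term is at most $3(1-q)^2\le3t^{-2}$. On the other hand, $G(\epsilon)\to1$. Exchanging $S_1$ and $S_2$ and applying Lemma~\ref{lem_H},
\begin{align}\notag
1-G(3\epsilon)=H\left(3^{-\alpha}t^{\alpha-1}\right)\ge\frac12\,3^{-\alpha}t^{\alpha-1}.
\end{align}
So the right side of (\ref{eqn_lower}) is at least a positive constant times $t^{2\alpha-2}$, which exceeds $3t^{-2}$ for large $t$.\hfill$\square$

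\end{document}
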